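# Learning via Finitely Many Queries: Coins and Majority Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

A passive inference machine that succeeds with probability above one half can be made deterministic, and a team in which a majority succeeds can be merged into one machine. This work asks what these conversions cost when the learners put a bounded number of boolean queries to a teacher. In the language $[+,\times]$ they cost at most one extra query. For a large family of languages, including $[<]$, $[+,<]$ and $[Succ,<]^2$, we show that every finite one-way communication problem can be turned into a learning problem with exactly the same optimal success probability. It follows that, once a single query is allowed, any two success probabilities give different inference types. We also determine, up to a constant factor and in many cases exactly, how many queries one machine needs to simulate a majority team.

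## 1 Introduction

A *concept* is a set of computable functions from $\mathbb N$ to $\mathbb N$. An inference machine reads $f(0),f(1),\dots$ and conjectures programs. It $EX$-learns $f$ if its conjectures converge to a program for $f$ [Gol67]. It $BC$-learns $f$ if almost all of them compute $f$ [CS83]. For a criterion $\mathcal I$, the type $[m,n]\mathcal I$ consists of the concepts for which there are $n$ machines such that every function in the concept is learned by at least $m$ of them [Smi82]. The type $[p]\mathcal I$ consists of the concepts whose members are each learned with probability at least $p$ by one coin-flipping machine.

For passive learners these types are well understood. Pitt [Pit89] and Pitt and Smith [PS88] proved that, for $\mathcal I=EX$ or $BC$,

$$[p]\mathcal I=[1,\lfloor 1/p\rfloor]\mathcal I\qquad\text{and}\qquad [m,n]\mathcal I=[1,\lfloor n/m\rfloor]\mathcal I. \tag{1}$$

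Thus learning power changes only at the probabilities $1/2,1/3,\dots$, and a successful majority is worth exactly one machine.

Gasarch and Smith [GS92] let the learner ask a teacher whether $f$ satisfies sentences of a language $L$. Lee [Lee05] introduced the type $Q\mathcal I(L)\langle k\rangle$, in which the data are free but only $k$ queries may be asked. Lee showed that $Q\mathcal I(L)\langle k\rangle\subseteq[1,2^k]\mathcal I$, and used this inclusion to prove that each further query helps.

Counting queries raises a question about (1). Merging a team means running its members, and different members ask different questions. How many of these questions must really be asked? We answer this for the *finite-state* languages of Definition 2.1. They include every language named in the short version of [Lee05] except $[+,\times]$.

- *Does the probability hierarchy stay discrete?* No. For every $k\ge1$, the types $[p]Q\mathcal I(L)\langle k\rangle$, $0<p\le1$, are pairwise different (Corollary 3.8).
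- *What does a majority vote cost?* Consider $n$ learners with $k$ queries each, of which at most $t$ fail, where $1\le t<n/2$. For $k=1$, one machine needs $\Theta(t^2/n+\log(t+1))$ queries to simulate them. For $k\ge2$ it needs $\Theta(tk)$ queries, and exactly $(2t+1)k$ when $2^k\ge2t+2$ or $n=2t+1$ (Theorem 4.4).
- *Can a coin replace queries?* Yes, arbitrarily many. No fixed number of deterministic queries matches one query with success probability $0.99$ (Corollary 4.5).

In $[+,\times]$, by contrast, the hierarchy is discrete and $k+1$ queries simulate any majority (Theorem 4.1). All our lower bounds come from one transfer theorem (Theorem 3.7). They go beyond what the inclusion in $[1,2^k]\mathcal I$ can give, since the hard concepts of Section 4 already lie in $[1,2]EX$.

The closest earlier work, besides [Lee05], is [GKPSZ95]. It compares machines that have an unlimited supply of queries with teams and with passive probabilistic machines. The use of sparse functions and $\omega$-automata to control a teacher comes from [GS92, GPS92, GH02, GL08]. Our diagonalization is a weighted version of that of [Smi82]. Covering codes were used to count oracle queries for frequency computation in [BGK96], and the link between coding with side information and graph colouring is due to [Wit76]. Dense probability hierarchies are known for language learning under monotonicity constraints [Mey97]. See [Amb01] for a survey of probabilistic inference.

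## 2 Notation and Basic Definitions

We fix an acceptable numbering $\{\varphi_e\}$ and a computable pairing bijection $\langle\cdot,\cdot\rangle$. Logarithms are to base 2. For $a\in\mathbb N$, the criteria $EX^a$ and $BC^a$ count a program as correct if it is wrong or undefined on at most $a$ arguments.

### 2.1 Query Languages and Inference Models

A query is a sentence built from equality, constants for all numbers, a symbol $\mathcal F$ for the unknown function, and the extra symbols that name the language. The language $[\emptyset]$ has no extra symbols. A superscript 2 permits quantification over sets. We write $L\preceq L'$ if every query of $L$ is equivalent to a query of $L'$. Let $V_b(x)$ be the largest power of $b$ dividing $x$, with $V_b(0)=1$.

**Definition 2.1** A language $L$ is *finite-state* if either

- a) $L\preceq[<,P_1,\dots,P_m]^2$ for some computable unary predicates $P_1,\dots,P_m$, or
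- b) $L\preceq[+,<,V_b]$ for some $b\ge2$.

Fix one case that applies. In case a) let $H_L$ be the set of positive even numbers. In case b) let $H_L=\{b^i:i\ge1\}$.

Examples are $[\emptyset]$, $[<]$, $[+,<]$, $[+,<]$ with a predicate for the powers of $b$, and $[Succ,<]^2$ with predicates for powers, factorials or primes. We do not assume that the theory of $L$ is decidable.

**Fact 2.2** [Büc62] Let $\psi$ be a monadic second order sentence about $\omega$-words over a finite alphabet $\Sigma$. There is a morphism $g$ from $\Sigma^*$ to a finite monoid such that, for nonempty words $W_0,W_1,\dots$, the truth of $\psi$ in $W_0W_1\cdots$ depends only on the sequence $g(W_0),g(W_1),\dots$.

A machine works in steps $1,2,\dots$. In step $t$ it reads $f(t-1)$, flips one fair coin if it is probabilistic, possibly asks queries, and outputs a conjecture. Whatever the data, coins and answers, every step terminates and at most $k$ queries are asked in total. Slowing a machine down and giving it a query counter puts it in this form. The types $[p]Q\mathcal I(L)\langle k\rangle$ and $[m,n]Q\mathcal I(L)\langle k\rangle$ are defined as in the passive case. In a team, each member has its own $k$ queries.

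## 3 Main Results

**Definition 3.1** A *communication problem* is a nonempty set $\Gamma\subseteq X\times Y\times Z$, where $X,Y,Z$ are finite. A *$k$-bit protocol* is a pair of maps $\chi:X\to\{0,1\}^k$ and $\delta:\{0,1\}^k\times Y\to Z$. It *solves* $(x,y,z)$ if $\delta(\chi(x),y)=z$. Put

$$\mathrm{val}_k(\Gamma)=\max_{\mu}\ \min_{(x,y,z)\in\Gamma}\ \Pr_{(\chi,\delta)\sim\mu}[\delta(\chi(x),y)=z],$$

where $\mu$ ranges over the distributions on $k$-bit protocols.

This is one-way communication with public coins: a sender knows $x$, and a receiver who knows $y$ must guess $z$. By linear programming, a rational $\mu$ attains the maximum. Until the end of Theorem 3.7 we fix $\Gamma$, with $X=\{0,\dots,|X|-1\}$ and $Z=\{1,\dots,r\}$.

We will build functions that show $x$ to the teacher and show $y$, in the limit, to the learner. Each function also offers $r$ candidate programs, and the $z$-th is correct.

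**Definition 3.2** Let $d\ge1$. The *letters* are the *colours* $1,\dots,d$ and the *filler* $\square=d+1$. Take letters $\beta_0,\beta_1,\dots$, infinitely many of them colours, and *positions* $u_0,u_1,\dots$ with $u_0\ge d+2$ and $u_{i+1}\ge u_i+2$.

- a) They determine a function $f$, called a *$d$-code*. We set $f(0)=d$ and $f(u_i)=\beta_i$. We set $f(u_i+1)=u_j$ if $j$ is the greatest index below $i$ with $\beta_j=\beta_i$. All other values are $0$.
- b) $\mathrm{col}(f)$ is the largest colour that occurs infinitely often among the $\beta_i$.
- c) A maximal run of $\ell\ge1$ fillers in $\beta_0\beta_1\cdots$ carries the *note* $m$ if the exponent of 2 in $\ell$ is $\langle m,i\rangle$ for some $i$. Through a fixed computable bijection, we read notes as tuples $(y,e_1,\dots,e_r)\in Y\times\mathbb N^r$.
- d) $f$ is *$(y,z)$-described* if it has infinitely many notes and, for some index $e$ of $f$, almost all of them have first entry $y$ and $e_z=e$.

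**Fact 3.3** For a $d$-code $f$, every property of $\mathrm{col}(f)$ is expressed by a query of $[\emptyset]$, which can be found effectively from $d$ and the property. Indeed, colour $c$ occurs infinitely often if and only if

$$(\exists u)[u\ne0\wedge\mathcal F(u)=c]\ \wedge\ (\forall u)\big[u\neq0\wedge\mathcal F(u)=c\to(\exists v)\,\mathcal F(v)=u\big].$$

**Definition 3.4** Fix $d$ and a finite-state language $L$.

- a) For $N\ge1$, let $\ell(N,m)$ be the least positive multiple of $N$ such that a run of that length carries $m$. The *blocks* are the words
$$B_1(N,m)=(\square^{\ell(N,m)}\,1)^N,\qquad B_c(N,m)=\big(B_{c-1}(N,m)\ c\ B_{c-1}(N,m)\big)^N\quad(2\le c\le d).$$
- b) A *stem* is the restriction of a $d$-code with positions in $H_L$ to $\{0\}$ or to some $\{0,\dots,u_i+1\}$. The length of a stem $\sigma$ is $|\sigma|$.
- c) A *condition* is a triple $\kappa=(\sigma,H,N)$. Here $\sigma$ is a stem, $N\ge1$, and $H\subseteq H_L$ is infinite and computable with $\min H\ge\max(|\sigma|,d+2)$.
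- d) A *$\kappa$-block* is a block $B_c(N',m)$ with $N\mid N'$, placed at increasing positions from $H$. Positions may be skipped. Appending finitely many $\kappa$-blocks to $\sigma$ gives a *$\kappa$-stem*. The set of codes obtained by appending infinitely many is $[\kappa]$.

Every note in $B_c(N,m)$ is $m$, and its largest colour is $c$. So for $f\in[\kappa]$, $\mathrm{col}(f)$ is the largest block subscript that is used infinitely often.

The first lemma hides everything but the colour from the teacher.

**Lemma 3.5** Let $\kappa$ be a condition, $f\in[\kappa]$, $T\in\mathbb N$, and let $\Theta$ be a finite set of queries of $L$. There is a condition $\kappa'$ with $[\kappa']\subseteq[\kappa]$ such that every $f'\in[\kappa']$ agrees with $f$ below $T$, and the answers to $\Theta$ on $f'$ depend only on $\mathrm{col}(f')$.

**Proof:** Write $\kappa=(\sigma,H,N)$. Replacing $\sigma$ by a long $\kappa$-stem of $f$, and $H$ by a tail, secures the agreement below $T$. By iteration it suffices to treat one query $\theta$.

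*Translation.* For a code $f'$ with positions in $H_L$, let $\bar f'$ have the value $\beta_i$ at $u_i$ and $0$ elsewhere. The graph of $f'$ is first order definable from $\bar f'$ and $<$.

In case a) of Definition 2.1, $\theta$ therefore becomes a monadic second order sentence about the word $W(u)=(\bar f'(u),P_1(u),\dots,P_m(u))$.

In case b), represent numbers by their base $b$ digits, that is, by tuples of finite sets. Then $+$, $<$ and $V_b$ are monadic second order definable [BHMV94]. So $\theta$ becomes such a sentence about $W(u)=\bar f'(b^u)$. In this case we refer to the position $b^u$ as $u$.

In either case, let $g$ be given by Fact 2.2.

*Hiding the positions.* Let $u<v$ be in $H$ and $0\le\beta\le d+1$. Let $\gamma_\beta(u,v)$ be the $g$-image of the factor $W[u,v)$ when $\beta$ stands at $u$ and no letter stands strictly between $u$ and $v$. Here $\beta=0$ means no letter. Put $\gamma=(\gamma_\beta)_\beta$. For $v<v'$ in $H$ we have $\gamma_\beta(u,v')=\gamma_\beta(u,v)\gamma_0(v,v')$. Hence

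$$\gamma(u,v)=\gamma(u',v)\ \Longrightarrow\ \gamma(u,v')=\gamma(u',v')\quad\text{for all }v'\ge v\text{ in }H. \tag{2}$$

By Ramsey's theorem, $\gamma$ has a constant value $s=(s_\beta)_\beta$ on the pairs from some infinite subset of $H$. Let $u^*$ be the least element of that subset.

The standard merging argument of automata theory now gives a *computable* homogeneous set. The set

$$A=\{u\in H:\ u>u^*,\ \gamma(u^*,u)=s,\ (\exists v\in H)[v>u\wedge\gamma(u^*,v)=\gamma(u,v)]\}$$

is infinite and computably enumerable. Choose elements of $A$ effectively, each at least as large as a witness $v$ for the preceding one. They form an infinite computable set $H'$. By (2), $\gamma(u,u')=\gamma(u^*,u')=s$ for all $u<u'$ in $H'$.

Let $\hat g$ be the morphism that sends each letter $\beta$ to $s_\beta$. Consider a code that extends $\sigma$ by nonempty words $U_0,U_1,\dots$ placed at positions in $H'$. Cut $W$ at $u^*$ and at the first position of each $U_i$. The $g$-images of the pieces are a constant, then $s_0$, then $\hat g(U_0),\hat g(U_1),\dots$. So the answer to $\theta$ depends only on the sequence $\hat g(U_0),\hat g(U_1),\dots$.

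*Hiding the notes.* Choose a multiple $N'$ of $N$ such that every $N'$-th power in the monoid is idempotent. For all $m$ and all multiples $N''$ of $N'$, the block $B_c(N'',m)$ has the same image $\iota_c$ under $\hat g$, where

$$\iota_1=(s_\square^{N'}s_1)^{N'},\qquad \iota_c=(\iota_{c-1}s_c\iota_{c-1})^{N'}.$$

These elements are idempotent, and $\iota_c$ begins and ends with $\iota_{c-1}$. Therefore $\iota_c\iota_{c'}=\iota_{\max(c,c')}$.

Append $B_d(N',0)$ to $\sigma$ at positions in $H'$ to get $\sigma'$. Let $\kappa'$ consist of $\sigma'$, the part of $H'$ beyond $\sigma'$, and $N'$.

Let $f'\in[\kappa']$ have colour $c$, and divide its blocks after $\sigma$ into consecutive finite groups. The first group contains $B_d(N',0)$ and all blocks with subscript above $c$. Each later group contains a block with subscript $c$. The images of the groups are $\iota_d,\iota_c,\iota_c,\dots$, and this sequence depends only on $c$. ■

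The second lemma limits what can be done once the queries are over. Fix $a\in\mathbb N$. For a passive probabilistic machine $P$, let $\pi_P(f)$ be the probability that $P$ $BC^a$-learns $f$. A maximum over the empty set is $0$.

**Lemma 3.6** Let $\kappa$ be a condition, $y\in Y$, $\epsilon>0$, and let $\mathcal P$ be a finite set of passive probabilistic machines. Let $K_1,\dots,K_r$ be sets of colours such that $K_z$ lies entirely below $K_{z'}$ whenever $z<z'$. There are functions $f_c$, for $c\in\bigcup_zK_z$, such that

- a) for $c\in K_z$, the function $f_c$ is in $[\kappa]$, has colour $c$, and is $(y,z)$-described;
- b) $\sum_{z=1}^r\max_{c\in K_z}\pi_P(f_c)\le1+\epsilon$ for every $P\in\mathcal P$.

**Proof:** Choose $\eta>0$ such that $1/\eta$ is an integer and $2r\eta\le\epsilon$. A *weight* is a map $b:\mathcal P\to\{0,\eta,2\eta,\dots,1\}$. Let $G_z$ be the set of weights $b$ for which there are functions $f_c$, $c\in K_1\cup\dots\cup K_z$, that satisfy a) and

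$$\sum_{z'\le z}\ \max_{c\in K_{z'}}\pi_P(f_c)\le b(P)+2z\eta\qquad(P\in\mathcal P).$$

It suffices to show that $G_r\ne\emptyset$. Each $G_z$ is finite, so it can be built into a program.

For $\kappa$-stems $\tau\subseteq\tau'$, let $D_P(\tau,\tau')$ be the following event about the coins of $P$. On the data $\tau'$, at some step $t$ with $|\tau|<t\le|\tau'|$, $P$ outputs a program that converges and disagrees with $\tau'$ on more than $a$ arguments below $|\tau'|$.

The event grows when $\tau$ is shortened or $\tau'$ is extended. It depends on only $|\tau'|$ coins, so the relation $\Pr D_P(\tau,\tau')\ge b(P)$ is computably enumerable.

Given parameters $e_{z+1},\dots,e_r$, a *$z$-extension* appends finitely many $\kappa$-blocks, possibly none. Their subscripts lie in $K_1\cup\dots\cup K_z$, and their notes have the form $(y,*,\dots,*,e_{z+1},\dots,e_r)$. We prove the following by induction on $z$.

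*Claim.* For every $\kappa$-stem $\tau$ and all $e_{z+1},\dots,e_r$, there are $b\in G_z$ and a $z$-extension $\tau'$ of $\tau$ with $\Pr D_P(\tau,\tau')\ge b(P)$ for all $P\in\mathcal P$.

For $z=0$, take $b=0$ and $\tau'=\tau$. If $K_z=\emptyset$, use the claim for $z-1$ with $e_z=0$, and note that $G_{z-1}\subseteq G_z$. So let $K_z\ne\emptyset$.

*One round.* A round starts from a $\kappa$-stem $\tau_0$ and a map $\phi:G_{z-1}\to K_z$. By the recursion theorem there is a program $e$ that computes the union of the following stems.

**Program $\varphi_e$, stage $s$:**

1. Search for $b_s\in G_{z-1}$ and a $(z-1)$-extension $\tau'_s$ of $\tau_s$, with parameters $e,e_{z+1},\dots,e_r$, such that $\Pr D_P(\tau_s,\tau_s')\ge b_s(P)$ for all $P$.
2. Append to $\tau'_s$ a $\kappa$-block with subscript $\phi(b_s)$ and note $(y,0,\dots,0,e,e_{z+1},\dots,e_r)$. Call the result $\tau_{s+1}$.

**End of Program $\varphi_e$**

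Every search succeeds, by the induction hypothesis. So $f=\varphi_e$ is total, lies in $[\kappa]$, and is $(y,z)$-described. The subscripts used in step 1 lie below $K_z$. Hence $\mathrm{col}(f)=\phi(b)$ for some $b$ that equals $b_s$ infinitely often.

Let $E_{P,s}$ be the event that, on $f$, all conjectures of $P$ after step $|\tau_s|$ have at most $a$ errors. Its probability tends to $\pi_P(f)$. Choose $s$ with $b_s=b$ so large that $\Pr E_{P,s}\ge\pi_P(f)-\eta$ for all $P$. The events $E_{P,s}$ and $D_P(\tau_s,\tau'_s)$ are disjoint.

Now deviate from $f$. Extend $\tau_{s+1}$ by another block as in step 2, placed beyond the next $2a+1$ positions at which $f$ has a letter. Call the result $\tau'$. It is a $z$-extension of $\tau_0$.

At those $2a+1$ positions $\tau'$ is zero and $f$ is not. On $E_{P,s}$, the conjecture made at step $|\tau_{s+1}|$ agrees with $f$ on at least $a+1$ of them. Thus $D_P(\tau_0,\tau')$ contains both of the disjoint events, and

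$$\Pr D_P(\tau_0,\tau')\ge b(P)+\pi_P(f)-\eta\qquad(P\in\mathcal P). \tag{3}$$

We say that the round ends at $\tau'$ and *serves* the pair $(b,\phi(b))$ with the function $f$.

*Iterating the rounds.* Start at $\tau$, and start each later round where the preceding one ended. In each round choose $\phi$ so that no pair $(b,\phi(b))$ has been served before. This is possible until some $b$ has been served with every colour in $K_z$. Each round serves a new pair, so this happens after finitely many rounds.

Fix that $b$. Let $f_c$, $c\in K_z$, be the functions that served it, and let $\tau^*$ be the last stem. By (3),

$$\Pr D_P(\tau,\tau^*)\ge b(P)+\max_{c\in K_z}\pi_P(f_c)-\eta.$$

Let $b^*(P)$ be the left side rounded down to a multiple of $\eta$. The new functions, together with those that witness $b\in G_{z-1}$, witness $b^*\in G_z$. So $b^*$ and $\tau^*$ satisfy the claim. ■

**Theorem 3.7** For every communication problem $\Gamma\subseteq X\times Y\times Z$ there is a concept $\mathcal S(\Gamma)\in[1,|Z|]EX$ with the following properties.

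- a) Let $L$ be finite-state, $\mathcal I=EX^a$ or $BC^a$, $k\in\mathbb N$ and $0<p\le1$. Then
$$\mathcal S(\Gamma)\in[p]Q\mathcal I(L)\langle k\rangle\iff p\le\mathrm{val}_k(\Gamma).$$
- b) If there is a list of $n$ $k$-bit protocols such that each triple of $\Gamma$ is solved by at least $m$ of them, then $\mathcal S(\Gamma)\in[m,n]QEX([\emptyset])\langle k\rangle$.

**Proof:** *Construction of $\mathcal S(\Gamma)$.* The *label* of a colour $c$ is $c\bmod|X|$. Let $\mathcal S(\Gamma)$ consist of all $d$-codes $f$, for all $d$, such that for some $(x,y,z)\in\Gamma$ the label of $\mathrm{col}(f)$ is $x$ and $f$ is $(y,z)$-described. The machine that copies $e_z$ from the latest complete note learns every $(y,z)$-described code. Hence $\mathcal S(\Gamma)\in[1,r]EX$.

*From protocols to learners.* A protocol $(\chi,\delta)$ gives the following learner. It reads $d=f(0)$. By Fact 3.3, it uses $k$ queries to find $w=\chi(x)$, where $x$ is the label of $\mathrm{col}(f)$. From then on, if the latest note is $(y,e_1,\dots,e_r)$, it conjectures $e_{\delta(w,y)}$.

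This learner $EX$-learns $f$ whenever the protocol solves a triple that puts $f$ in $\mathcal S(\Gamma)$. This proves b). An optimal rational distribution on protocols can be sampled with fair coins by a procedure that halts with probability 1. This proves $\Leftarrow$ in a).

*From learners to protocols.* Suppose that $M$ $BC^a$-learns $\mathcal S(\Gamma)$ with probability at least $p$, using $k$ queries of $L$. Let $\epsilon>0$. Choose an integer $h\ge\max(1,rk|X|/\epsilon^2)$, and work with $d=|X|r^h$ colours.

*Step 1: using up the queries.* Call a pair $(\kappa,T)$ *settled* if two things hold. First, all members of $[\kappa]$ agree below $T$. Second, every query that $M$ can ask in $T$ steps on these data, with any coins and answers, has an answer on $[\kappa]$ that depends only on the colour. Any pair with $T=0$ is settled.

For a settled pair, the first $T$ steps of $M$ on $f\in[\kappa]$ depend only on the coins and on $\mathrm{col}(f)$. Let $\Phi(\kappa,T)\le kd$ be the expected number of queries asked in these steps, summed over the $d$ colours. Fix a settled pair for which $\Phi$ is within $\epsilon$ of its supremum.

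We claim that, on every $f\in[\kappa]$, $M$ asks a query after step $T$ with probability at most $\epsilon$. Otherwise there are $f$ and $T'$ such that $M$ asks a query in steps $T+1,\dots,T'$ with probability above $\epsilon$. Apply Lemma 3.5 to $f$, $T'$ and the finitely many queries that $M$ can ask in $T'$ steps on the data of $f$. This gives a settled pair $(\kappa',T')$ with $[\kappa']\subseteq[\kappa]$.

No summand of $\Phi$ decreases. On members of $[\kappa']$ with colour $\mathrm{col}(f)$, $M$ behaves as on $f$ until its first query after step $T$, or through step $T'$ if it asks none. So that summand grows by more than $\epsilon$, a contradiction.

For $\rho\in\{0,1\}^T$ and a colour $c$, let $\chi_\rho(c)\in\{0,1\}^k$ list the answers received in the first $T$ steps with coins $\rho$, padded with zeros. Let $P_{\rho,w}$ be the passive probabilistic machine that simulates $M$, using $\rho$ for the first $T$ coins and the bits of $w$ for the answers. Write $\pi_{\rho,w}$ for $\pi_{P_{\rho,w}}$. By the claim, for uniform $\rho$,

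$$\mathbb E_\rho\ \pi_{\rho,\chi_\rho(\mathrm{col}(f))}(f)\ge p-\epsilon\qquad\text{for all } f\in[\kappa]\cap\mathcal S(\Gamma). \tag{4}$$

*Step 2: choosing colours that conceal $z$.* Lemma 3.6 needs the colours for different $z$ to lie in different ranges, and the answers might reveal the range. We find ranges for which they reveal almost nothing.

Cut $\{1,\dots,d\}$ into intervals of length $|X|$, indexed in lexicographic order by $Z^h$. Write $(j,x)$ for the colour with label $x$ in interval $j$. Let $J$ be uniform on $Z^h$ and independent of $\rho$. Let $\xi$ be the random map $x\mapsto\chi_\rho(J,x)$.

The map $\xi$ has at most $2^{k|X|}$ values. By the chain rule for mutual information,

$$\sum_{i=1}^h I(\rho,\xi\,;J_i\mid J_1,\dots,J_{i-1})=I(\rho,\xi\,;J)=I(\xi\,;J\mid\rho)\le k|X|.$$

So there are $i$ and $v\in Z^{i-1}$ such that $I(\rho,\xi\,;J_i)\le k|X|/h$ conditional on $J$ beginning with $v$.

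Let $\mu$ be the law of $(\rho,\xi)$ given that $J$ begins with $v$. Let $\mu_z$ be its law given that $J$ begins with $vz$. The last mutual information is the average over $z$ of the relative entropies $\mathrm{KL}(\mu_z\|\mu)$. Each of them is therefore at most $rk|X|/h\le\epsilon^2$. By Pinsker's inequality,

$$\text{the total variation distance between }\mu_z\text{ and }\mu\text{ is at most }\epsilon\qquad(z\in Z). \tag{5}$$

*Step 3: the protocol.* For each $y\in Y$, apply Lemma 3.6 to $\kappa$, the machines $P_{\rho,w}$, and the sets

$$K_z^y=\{(j,x):\ j\text{ begins with }vz\text{ and }(x,y,z)\in\Gamma\}.$$

We obtain functions $f^y_c\in[\kappa]\cap\mathcal S(\Gamma)$. Put

$$R_{\rho,w,y}(z)=\frac1{1+\epsilon}\max_{c\in K^y_z}\pi_{\rho,w}(f_c^y).$$

Then $\sum_zR_{\rho,w,y}(z)\le1$.

The public coins choose $(\rho,\xi)$ according to $\mu$. The sender transmits $w=\xi(x)$. The receiver outputs each $z$ with probability at least $R_{\rho,w,y}(z)$. Sampling the receiver's choices in advance makes this a distribution on $k$-bit protocols.

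Let $(x,y,z)\in\Gamma$, and let $j$ be uniform among the words that begin with $vz$. Then $(j,x)\in K^y_z$. By (5) and (4), the protocol solves $(x,y,z)$ with probability at least

$$\mathbb E_{\mu_z}R_{\rho,\xi(x),y}(z)-\epsilon\ \ge\ \frac{\mathbb E_j\,\mathbb E_\rho\ \pi_{\rho,\chi_\rho(j,x)}\big(f^y_{(j,x)}\big)}{1+\epsilon}-\epsilon\ \ge\ \frac{p-\epsilon}{1+\epsilon}-\epsilon.$$

Since $\epsilon$ was arbitrary, $\mathrm{val}_k(\Gamma)\ge p$. ■

**Corollary 3.8** Let $k\ge1$ and $0<p<p'\le1$. There is a concept in $[p]QEX([\emptyset])\langle k\rangle$ that is not in $[p']QBC^a(L)\langle k\rangle$ for any $a\in\mathbb N$ and any finite-state $L$. In particular, for finite-state $L$ and $\mathcal I=EX^a$ or $BC^a$,

$$[p']Q\mathcal I(L)\langle k\rangle\subsetneq[p]Q\mathcal I(L)\langle k\rangle.$$

**Proof:** By Theorem 3.7 it suffices to find $\Gamma$ with $p\le\mathrm{val}_k(\Gamma)<p'$. Let $q=2^k$, and let $m$ be the largest integer with $mp<1$. Then $\alpha=mp\ge m/(m+1)\ge1/2$. Choose $\alpha'$ with $\alpha<\alpha'<\min(1,mp')$. Let $X=Y=\mathbb Z_q^n$, $Z=\mathbb Z_q\times\{1,\dots,m\}$, and

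$$\Gamma_n=\{(x,y,(z,z')):\ y_i=x_i+z\text{ for at least }\alpha n\text{ coordinates }i\}.$$

The sender may transmit $x_i$ for a random $i$, and the receiver may output $y_i-x_i$ together with a random $z'$. This shows that $\mathrm{val}_k(\Gamma_n)\ge\alpha/m=p$.

For the upper bound we use the standard correlation bound for noise. Write $\alpha'=\lambda+(1-\lambda)/q$ with $0<\lambda<1$. Choose $x,z,z'$ uniformly and independently. Obtain $x'$ from $x$ by keeping each coordinate with probability $\lambda$ and resampling it uniformly otherwise. Put $y=x'+(z,\dots,z)$. By the law of large numbers, the triple is in $\Gamma_n$ with probability tending to 1.

Fix a protocol $(\chi,\delta)$. For a message $w$, let $A_w$ be the indicator function of $\chi^{-1}(w)$, and let $\alpha_w$ be its mean. Let

$$C_w(x')=\Pr_z[\text{the first entry of }\delta(w,\,x'+(z,\dots,z))\text{ is }z].$$

Since $y$ is independent of $z$, the mean of $C_w$ is $1/q$. Since $0\le C_w\le1$, its variance is at most $(q-1)/q^2$.

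The resampling operator multiplies each nontrivial character of $\mathbb Z_q^n$ by a positive integer power of $\lambda$. So the covariance of $A_w(x)$ and $C_w(x')$ is at most $\lambda$ times the product of their standard deviations. The probability of guessing $z$ is therefore

$$\sum_w\mathbb E[A_w(x)C_w(x')]\ \le\ \frac1q+\lambda\frac{\sqrt{q-1}}q\sum_w\sqrt{\alpha_w(1-\alpha_w)}\ \le\ \frac1q+\lambda\frac{q-1}q=\alpha'.$$

The second inequality is Cauchy–Schwarz, with $\sum_w\alpha_w=1$ and $\sum_w(1-\alpha_w)=q-1$.

As $z'$ is independent of everything else, the protocol succeeds with probability at most $\alpha'/m$. Hence $\limsup_n\mathrm{val}_k(\Gamma_n)\le\alpha'/m<p'$. ■

## 4 Relationships with Majority Teams

In this section $\mathcal I=EX$ or $BC$. We first record that (1) survives in $[+,\times]$. This follows by combining Pitt's theorem with Lee's simulation of teams [Lee05].

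**Theorem 4.1** We have $[p]Q\mathcal I([+,\times])\langle k\rangle=[1,\lfloor2^k/p\rfloor]\mathcal I$. If $p>1/2$, this type is contained in $Q\mathcal I([+,\times])\langle k+1\rangle$.

**Proof:** Guessing the $k$ answers gives a passive learner with success probability at least $p/2^k$. So $\subseteq$ follows from (1).

The statement that a given passive machine learns $f$ is arithmetical in $f$, so it is a query of $[+,\times]$. Binary search with $k$ queries thus finds a successful machine among any $2^k$ machines that include one. Applying this to a random set of $2^k$ members of the team gives $\supseteq$. If $p>1/2$, the team has fewer than $2^{k+1}$ members, and $k+1$ queries search all of it. ■

For finite-state languages we need the majority vote of [Pit89, PS88] in the following form.

**Fact 4.2** From the data of $f$ and finitely many sequences of conjectures, one can uniformly compute a sequence of conjectures that succeeds on $f$ whenever more than half of the given sequences do.

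For $BC$, the new program waits for a value returned by more than half of the current conjectures. For $EX$, take the majority whose conjectures have all been unchanged for longest, breaking ties in a fixed order. Discard the conjectures seen to contradict $f$, and dovetail the others. The chosen majority stabilizes, and it contains a successful sequence.

We also use two results from combinatorics. A set of words of equal length is *$s$-agreeing* if any two of its members agree in at least $s$ coordinates.

**Theorem 4.3**

- a) [Kle66, AK98, FT99] Let $q\ge2$ and $1\le s\le n$. The maximum size of an $s$-agreeing subset of $\{0,\dots,q-1\}^n$ is attained by one of the sets
$$F_i=\{x:\text{at least }s+i\text{ of the first }s+2i\text{ coordinates of }x\text{ are }0\},\qquad 0\le i\le(n-s)/2.$$
If $q\ge s+1$, it is attained by $F_0$.
- b) [Lov78] Let $n\ge2\ell\ge2$. Colouring the $\ell$-subsets of an $n$-set so that disjoint sets get different colours requires $n-2\ell+2$ colours.

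For $k,t\ge1$ and $n\ge2t+1$, let $\mathrm{cost}(n,t,k)$ be the least $j$ such that

$$[n-t,n]Q\mathcal I(L)\langle k\rangle\subseteq Q\mathcal I(L)\langle j\rangle.$$

A team can be replaced by a randomly chosen member, so Theorem 4.1 gives $\mathrm{cost}(n,t,k)\le k+1$ when $L=[+,\times]$.

**Theorem 4.4** Let $L$ be finite-state.

- a) If $2^k\ge2t+2$ or $n=2t+1$, then $\mathrm{cost}(n,t,k)=(2t+1)k$.
- b) If $k\ge2$, then $(2t+1)\log(2^k-1)\le\mathrm{cost}(n,t,k)\le(2t+1)k$.
- c) $\mathrm{cost}(n,t,1)=\Theta\big(t^2/n+\log(t+1)\big)$, with absolute constants.

The lower bounds hold even if the team must $EX$-learn with queries of $[\emptyset]$, while the single machine may $BC^a$-learn with queries of $L$.

**Proof:** Put $s=2t+1$ and $q=2^k$.

*Construction of a hard concept.* Let $X=\{0,\dots,q-1\}^n$ and $Z=\{1,2\}$. Let $Y$ be the set of pairs $(x,x')\in X^2$ that agree in at most $2t$ coordinates. Let $\Gamma$ consist of the triples $(x,(x,x'),1)$ and $(x',(x,x'),2)$, for $(x,x')\in Y$.

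In the $i$-th protocol, the sender transmits coordinate $i$ of its word. If $x_i\ne x_i'$, this tells the receiver the answer. Otherwise the receiver outputs 1 if $i$ is among the first $t$ coordinates of agreement, and 2 if it is not. At most $t$ of these $n$ protocols fail on any triple. By Theorem 3.7 b),

$$\mathcal S(\Gamma)\in[n-t,n]QEX([\emptyset])\langle k\rangle.$$

*Lower bounds.* Suppose that $\mathcal S(\Gamma)\in QBC^a(L)\langle j\rangle$. By Theorem 3.7 a), $\mathrm{val}_j(\Gamma)=1$. So a single $j$-bit protocol $(\chi,\delta)$ solves every triple. Then $\chi(x)\ne\chi(x')$ for all $(x,x')\in Y$. Thus $\chi$ partitions $X$ into at most $2^j$ sets, each of them $s$-agreeing. By Theorem 4.3 a),

$$2^{-j}\le\max_i|F_i|/q^n. \tag{6}$$

Under either hypothesis of a), the right side is $q^{-s}$. This gives $j\ge sk$.

In general, take $x$ uniform in $X$. Let $S$ be the number of zeros minus the number of nonzeros among its first $s+2i$ coordinates. Then $|F_i|/q^n=\Pr[S\ge s]$.

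Let $q\ge4$. Each coordinate contributes the factor $\frac1q(q-1)+\frac{q-1}q\cdot\frac1{q-1}=1$ to $\mathbb E\,(q-1)^S$. Markov's inequality gives $\Pr[S\ge s]\le(q-1)^{-s}$. With (6), this is the lower bound in b).

Let $q=2$. Hoeffding's inequality gives $\Pr[S\ge s]\le e^{-s^2/(2n)}$, so $j\ge s^2/(2n)$. Next put $\ell=\lceil n/2\rceil-t\ge1$. The characteristic vectors of disjoint $\ell$-sets agree in $n-2\ell\le2t$ coordinates, so $\chi$ separates them. By Theorem 4.3 b), $2^j\ge n-2\ell+2\ge s$. These two estimates give the lower bound in c).

*Upper bound in a) and b).* Run any $s$ members of the team and pass their queries to the teacher. At least $t+1$ of them succeed, so Fact 4.2 applies. This uses at most $sk$ queries.

*Upper bound in c).* If $n<2s$, the bound just proved gives $s<2s^2/n$ queries. So let $n\ge2s$, and let $u$ be the largest odd integer with $u\le\min(s^2,n-s+1)$. Then $u\ge\min(s^2,n/2)\ge s$.

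Let $\beta$ be the fraction of $\{0,1\}^u$ that lies in a Hamming ball of radius $(u-s)/2$. The binary entropy function satisfies $\mathrm H(x)\ge4x(1-x)$, and $\binom u\ell\ge2^{u\mathrm H(\ell/u)}/(u+1)$. Hence

$$\beta\ge2^{-u}\binom u{(u-s)/2}\ge\frac{2^{-s^2/u}}{u+1}.$$

If we choose $\lceil u/\beta\rceil$ such balls at random, the expected number of uncovered points is at most $2^ue^{-u}<1$. So we can fix a list of that many balls that covers $\{0,1\}^u$.

The simulator runs all members on the data, and suspends each one when it tries to ask its query. While fewer than $u$ members are suspended, at least $s$ are not. During this phase the simulator applies Fact 4.2 to the first $s$ unsuspended members, restarting whenever this set changes. If the phase never ends, the set stabilizes on $s$ members that never ask a query. A majority of them succeeds, and so does the simulator.

Otherwise, take the first $u$ suspended members, and let $x\in\{0,1\}^u$ be the true answers to their queries. Consider the number of the first ball that contains $x$. Each bit of this number is a boolean combination of the $u$ queries, so it is a query of $L$. The simulator asks for these bits. It then resumes the $u$ members, using the *centre* of that ball as their answers.

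At least $(u+s)/2$ members receive the true answer, and at most $t$ of these fail. So at least $(u+1)/2$ of the $u$ simulations succeed, and Fact 4.2 applies. The number of queries is at most

$$s^2/u+2\log(u+1)+1=O(s^2/n+\log s).\qquad\blacksquare$$

For example, merging a two-out-of-three team with $k$ queries each requires all $3k$ queries.

**Corollary 4.5** For every $0<p<1$ and every $j\in\mathbb N$, there is a concept in

$$[p]QEX([\emptyset])\langle1\rangle\ \cap\ QEX([+,\times])\langle1\rangle$$

that is not in $QBC^a(L)\langle j\rangle$ for any $a\in\mathbb N$ and any finite-state $L$.

**Proof:** Take the concept from the proof of Theorem 4.4, with $k=1$ and $t=\lfloor n\min(1-p,1/3)\rfloor$. A random member of the team succeeds with probability at least $p$. Since $|Z|=2$, the concept is in $[1,2]EX$, so one query of $[+,\times]$ selects a successful machine. The lower bound $s^2/(2n)$ exceeds $j$ when $n$ is large. ■

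## 5 Open problems

With a bounded number of queries in a finite-state language, coins and majority votes both increase learning power. Two questions remain.

- *The exact cost of a vote.* Theorem 4.4 leaves a constant factor open when $2^k\le2t+1<n$. Our lower bound uses teams whose members all ask their queries at the start. Is a team harder to simulate if its members ask at different times?
- *Trading probability for queries.* Corollary 3.8 settles the inclusions between the types $[p]Q\mathcal I(L)\langle k\rangle$ for each fixed $k\ge1$. Which inclusions hold when $p$ and $k$ both vary?

## References

- [AK98] R. Ahlswede and L. H. Khachatrian. The diametric theorem in Hamming spaces—optimal anticodes. *Advances in Applied Mathematics*, 20:429–449, 1998.
- [Amb01] A. Ambainis. Probabilistic inductive inference: a survey. *Theoretical Computer Science*, 264:155–167, 2001.
- [BGK96] R. Beigel, W. Gasarch and E. Kinber. Frequency computation and bounded queries. *Theoretical Computer Science*, 163:177–192, 1996.
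- [BHMV94] V. Bruyère, G. Hansel, C. Michaux and R. Villemaire. Logic and $p$-recognizable sets of integers. *Bulletin of the Belgian Mathematical Society*, 1:191–238, 1994.
- [Büc62] J. R. Büchi. On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science*, pages 1–11. Stanford University Press, 1962.
- [CS83] J. Case and C. H. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.
- [FT99] P. Frankl and N. Tokushige. The Erdős–Ko–Rado theorem for integer sequences. *Combinatorica*, 19:55–63, 1999.
- [GH02] W. Gasarch and G. R. Hird. Automata techniques for query inference machines. *Annals of Pure and Applied Logic*, 117:169–201, 2002.
- [GKPSZ95] W. Gasarch, E. Kinber, M. Pleszkoch, C. H. Smith and T. Zeugmann. Learning via queries with teams and anomalies. *Fundamenta Informaticae*, 23:67–89, 1995.
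- [GL08] W. Gasarch and A. C. Y. Lee. Inferring answers to queries. *Journal of Computer and System Sciences*, 74:490–512, 2008.
- [Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
- [GPS92] W. Gasarch, M. Pleszkoch and R. Solovay. Learning via queries in $[+,<]$. *Journal of Symbolic Logic*, 57:53–81, 1992.
- [GS92] W. Gasarch and C. H. Smith. Learning via queries. *Journal of the ACM*, 39:649–674, 1992.
- [Kle66] D. J. Kleitman. On a combinatorial conjecture of Erdős. *Journal of Combinatorial Theory*, 1:209–214, 1966.
- [Lee05] A. C. Lee. Learning via finitely many queries. *Annals of Mathematics and Artificial Intelligence*, 44:401–418, 2005. A short version appeared earlier under the same title.
- [Lov78] L. Lovász. Kneser's conjecture, chromatic number, and homotopy. *Journal of Combinatorial Theory, Series A*, 25:319–324, 1978.
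- [Mey97] L. Meyer. Probabilistic language learning under monotonicity constraints. *Theoretical Computer Science*, 185:81–128, 1997.
- [Pit89] L. Pitt. Probabilistic inductive inference. *Journal of the ACM*, 36:383–433, 1989.
- [PS88] L. Pitt and C. H. Smith. Probability and plurality for aggregations of learning machines. *Information and Computation*, 77:77–92, 1988.
- [Smi82] C. H. Smith. The power of pluralism for automatic program synthesis. *Journal of the ACM*, 29:1144–1165, 1982.
- [Wit76] H. S. Witsenhausen. The zero-error side information problem and chromatic numbers. *IEEE Transactions on Information Theory*, 22:592–593, 1976.
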